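# How Much Does Calibration Miss?

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated score tells us how often a sampled solution is correct, but not where the wrong solutions go. We measure what this missing information costs when choosing an answer. We study independent samples for one problem with finitely many answers and scores exactly calibrated for that problem. The correct answer need not be the most frequent. The benchmark is an oracle that knows the joint distribution of answers and scores up to the names of the answers. One rule, which knows only that the scores are calibrated, attains three quarters of the oracle's error exponent on every such distribution. No rule guarantees a larger fraction over all finite answer sets. At finite budgets, a second rule needs $O(N\log^2N)$ samples to come within any fixed accuracy tolerance of every score-monotone oracle with $N$ samples. Against oracles that read scores through $k$ intervals of their choice, it needs $O(kN\log(kN))$ samples, and this order is necessary for $3\le k\le\sqrt N$. These budgets do not depend on the number of answers.

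## 1 Introduction

A language model that has sampled many solutions to a problem must settle on one answer. It can count the answers (Wang et al., 2023), take the solution that a verifier scores highest (Cobbe et al., 2021), or add up a weight $h(v)$ for each solution of score $v$ (Kuang et al., 2026). Which choice is best varies from problem to problem.

Consider 200 solutions, half scored 0.2 and half scored 0.4. The answer 17 has 2 low scores and 58 high ones, 42 has 20 and 40, and 9 has 78 and 2. Counting elects 9, and summing scores elects 17. No positive weights elect 42. Yet if the scores are probabilities of being correct, the correct answer should hold about 20 low scores and 40 high ones. Only 42 does.

**What a vote does not know.** Anonymous (2026) shows that the value of weighting depends on how wrong answers are allocated across scores, which calibration leaves open. That paper characterizes the distributions on which some positive weight improves plurality's error exponent. The improving weight depends on the unknown distribution, and on some distributions none exists. This leaves a quantitative question. If we may use any rule, how many extra samples make up for not knowing the allocation?

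**Contribution.** We answer this for independent samples, finite answer sets and exact per-problem calibration. As the target error tends to zero, a factor of $4/3$ in samples always suffices, and no smaller factor does (Theorem 1).

At finite budgets, a factor of order $\log^2N$ suffices to match, within a fixed tolerance, every score-monotone rule that ignores the names of answers. This includes the best nondecreasing weight for each individual problem. Against rules that use $k$ score intervals, the required factor has order exactly $k\log N$ when $3\le k\le\sqrt N$ (Theorem 2). Neither of our rules uses labeled data or has a parameter to tune.

## 2 Setup: laws, rules and oracles

**One problem.** The answer set $\mathcal A$ is finite, has at least two elements, and contains one correct answer $a^\star$. A *candidate* is a pair $(A,V)\in\mathcal A\times[0,1]$ with law $P$. A *pool* is a sequence of independent candidates, and its size is the *budget*. Write $p_a(v)=P(A=a\mid V=v)$. The law is *calibrated* if $p_{a^\star}(V)=V$ almost surely. The score distribution and the wrong answers' functions $p_a$ are otherwise arbitrary.

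**Rules.** A *rule* $\psi$ maps pools to answers and may randomize. Let $\mathrm{acc}_\psi(N)$ be its probability of returning $a^\star$ at budget $N$. Its *error exponent* is
$$I_\psi(P)=\liminf_{N\to\infty}-\frac1N\log\bigl(1-\mathrm{acc}_\psi(N)\bigr).$$
Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

**Oracles.** A rule is *neutral* if permuting the answer names in the pool permutes its output distribution in the same way. An *oracle* is a neutral rule chosen with full knowledge of $P$ and $a^\star$. Neutrality stops it from simply naming $a^\star$. The *oracle exponent* is
$$I^\star(P)=\sup_{\psi\text{ neutral}}I_\psi(P).$$
Plurality, highest-score selection and all weighted votes are neutral when ties go to the earliest candidate. Thus $I^\star$ bounds their exponents even after per-problem tuning.

## 3 How much is lost at large budgets?

### 3.1 The oracle's rate

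The oracle is limited by the wrong answer that most resembles the correct one. The following is a form of Chernoff's (1952) testing exponent.

**Proposition 1 (Oracle exponent).** *For any law, calibrated or not, put*
$$H^2=\min_{b\ne a^\star}\mathbb E\Bigl(\sqrt{p_{a^\star}(V)}-\sqrt{p_b(V)}\Bigr)^2 .$$
*Then $I^\star(P)=-\log(1-H^2)$. Some neutral rule has error at most $|\mathcal A|!\,(1-H^2)^N$ at every budget $N$.*

Table 1 applies this to the two calibrated populations of Anonymous (2026). That paper proves that no bounded positive weight improves plurality's exponent in population B. For an oracle, B is the easier population.

| Population | Correct | Wrong 1 | Wrong 2 | Plurality exponent | $I^\star$ |
|---|---|---|---|---|---|
| A | (12, 56) | (24, 42) | (24, 42) | 0.000075 | 0.0154 |
| B | (12, 56) | (1, 65) | (47, 19) | 0.000075 | 0.0326 |

Table 1: Each pair gives an answer's mass at scores $1/5$ and $2/5$, in units of $1/200$.

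### 3.2 A run-off between pairs of answers

To compare two answers, we sort candidates into three cells: the first answer, the second answer, and everything else. For a finite set of scores, a *pair law* is a distribution $Q(v,i)$ on scores and cells $i\in\{1,2,3\}$. It is *calibrated for cell $i$* if $Q(v,i)=v\sum_jQ(v,j)$ at every score. Put
$$I(Q)=-\log\Bigl(1-\sum_v\bigl(\sqrt{Q(v,1)}-\sqrt{Q(v,2)}\bigr)^2\Bigr).$$

The *run-off rule* at budget $N$ has three steps.

1. Let $g$ be the largest power of two at most $\sqrt N$. Round each score down to $\widetilde V=\lfloor gV\rfloor/g$. Independently keep each candidate's answer with probability $\widetilde V/V$, and otherwise blank it. Here $0/0=1$. Blanking makes the rounded scores exactly calibrated.
2. For distinct answers $a,b$, let $T^{ab}$ be the empirical pair law with $a$ in cell 1 and $b$ in cell 2. Say that $a$ *beats* $b$ if $\mathrm{KL}(T^{ab}\|Q)<\frac34I(Q)$ for some pair law $Q$ on the grid that is calibrated for cell 1.
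3. Return an answer that beats all the others. If there is none, return the first candidate's original answer.

Each hypothetical law thus claims the pools in a ball around it, with radius proportional to its own oracle exponent. The main work is to show that opposing claims never overlap.

**Lemma 1 (Separation).** *Let $Q$ be calibrated for cell 1 and $Q'$ for cell 2. No pair law $T$ satisfies both $\mathrm{KL}(T\|Q)<\frac34I(Q)$ and $\mathrm{KL}(T\|Q')<\frac34I(Q')$.*

### 3.3 The exact fraction

**Theorem 1 (The price of knowing only calibration).**

***Guarantee.*** *On every finite answer set, the run-off rule satisfies*
$$I_{\mathrm{runoff}}(P)\ \ge\ \tfrac34\,I^\star(P)\qquad\text{for every calibrated law }P.$$

***Sharpness.*** *For every $c>3/4$ there are a finite answer set and two calibrated laws on it such that every rule $\psi$ has $I_\psi(P)<c\,I^\star(P)$ on at least one of them. Both laws have two score values, and each gives its correct answer probability above $1/2$.*

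On population B the guarantee is $0.0244$, more than 300 times the exponent of the best bounded positive weight. Positive weights guarantee no fraction of $I^\star$ at all. With two answers and $V\equiv1/4$, for example, they converge to the wrong answer although $I^\star>0$. Appendix A gives the proofs.

## 4 How much is lost at a finite budget?

An exponent does not say when its rate takes effect. It also says nothing about a problem on which the oracle is right only 40% of the time. We now compare accuracies directly.

### 4.1 Screening answers

Take a pool of size $M\ge2$ and put $\tau=\log(2M^3)$. For an interval $J\subseteq[0,1]$, define
$$C_a(J)=\sum_{i=1}^M\mathbf 1\{A_i=a,\ V_i\in J\},\qquad S(J)=\sum_{i=1}^MV_i\,\mathbf 1\{V_i\in J\}.$$
Under calibration, $S(J)$ is the expected number of correct candidates in $J$ given the scores. Answer $a$ *passes* if
$$\bigl|\sqrt{C_a(J)}-\sqrt{S(J)}\bigr|\le\sqrt\tau\qquad\text{for every interval }J. \tag{1}$$
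At most $M^2$ intervals need checking. The *screening rule* returns a uniformly random passing answer, or the first candidate's answer if none passes.

### 4.2 Comparison with tuned rules

A rule is *score-monotone* if, for every answer $a$, its probability of returning $a$ does not fall when we raise the score of a candidate giving $a$ or lower the score of any other candidate. Examples are plurality, highest-score selection, breaking count ties by score sums, and voting with any nondecreasing weight. That weight may be negative or unbounded.

A *$k$-bin rule* fixes a partition of $[0,1]$ into at most $k$ intervals and sees only which interval contains each score. It is otherwise arbitrary. If the law has at most $k$ score values, every rule acts as a $k$-bin rule.

**Theorem 2 (Matching an oracle at finite budgets).** *There are absolute constants $\kappa,c,N_0>0$ with the following properties. In the first two parts, $P$ is any calibrated law on any finite answer set, $N\ge1$, $M\ge2$, and $\psi$ is any neutral rule, possibly depending on $P$.*

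***Monotone oracles.*** *If $\psi$ is score-monotone, then*
$$\mathrm{acc}_{\mathrm{screen}}(M)\ \ge\ \mathrm{acc}_\psi(N)-\kappa\sqrt{\frac{N\log^2M}{M}}. \tag{2}$$

***Binned oracles.*** *If $\psi$ is a $k$-bin rule, then*
$$\mathrm{acc}_{\mathrm{screen}}(M)\ \ge\ \mathrm{acc}_\psi(N)-\kappa\sqrt{\frac{kN\log M}{M}}. \tag{3}$$

***Necessity.*** *Let $N\ge N_0$, $3\le k\le\sqrt N$ and $M\le c\,kN\log N$. For every rule on three answers, there is a calibrated law on which its accuracy at budget $M$ is at most $0.6$, while some neutral $k$-bin rule has accuracy at least $0.9$ at budget $N$. The correct answer is the unique mode of this law.*

The screening rule is not told $k$, the bins, or which comparison is intended. Because (2) and (3) are uniform in $P$, they can be averaged over any benchmark of separately calibrated problems. The competitor may use a different rule on every problem.

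**Why the number of answers does not matter.** We never bound the probability that a wrong answer passes. Instead we run the oracle on $N$ candidates drawn at random from our own pool. Two passing answers look alike at that smaller budget, so neutrality makes the oracle choose each nearly as often as it chooses $a^\star$. If $s$ answers pass, including $a^\star$, the oracle's conditional accuracy is at most about $1/s$. The screening rule achieves exactly $1/s$. Appendix B gives the proof.

## 5 Related Work

**Scores and votes.** Our model and question come from Anonymous (2026). Propositions 10 and 11 there already observe that calibration can identify a correct answer that is not the mode. They define the set of calibration-compatible answers and analyze two selectors: voting among scores above $1/2$, and matching an answer's frequency to the mean score. Condition (1) is a sample version of that compatible set. Those selectors are not compared with an optimum, and both guarantees can be vacuous when $I^\star>0$. Kuang et al. (2026) derive optimal signed weights when wrong answers are uniform. They report that the best weight varies widely between questions and is hard to predict. Under calibration, Theorem 2 competes with the best nondecreasing per-question weight without estimating it.

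**Known error patterns.** Log-odds weights are optimal for independent binary voters of known competence (Nitzan & Paroush, 1982). Gao et al. (2016) obtain the optimal crowdsourcing exponent for known confusion matrices, and attain it with sufficiently accurate estimates. Here the allocation belongs to one problem, and one unlabeled pool is the only evidence about it.

**Universal testing.** Asking for the largest universally attainable fraction of an oracle exponent is the competitive minimax approach of Feder & Merhav (2002). Decision regions built from relative-entropy balls go back to Hoeffding (1965). Li et al. (2014) attain the full oracle exponent for locating an outlying sequence when the typical distribution is known. In our setting the score distribution is also unknown, and the full exponent is not always attainable. Checking all intervals at once is a standard multiscale device (Dümbgen & Spokoiny, 2001). The necessity part of Theorem 2 uses the second-moment method for sparse alternatives (Ingster & Suslina, 2003).

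## 6 Discussion and Limitations

For a weighted vote, the allocation of wrong answers can decide whether scores help at all. Once other rules are allowed, not knowing it costs at most a quarter of the best exponent.

All guarantees for our two rules require exact calibration on the individual problem, which pooled calibration does not provide. The constants in Theorem 2 are too large to say anything about eight candidates, and we report no experiments. The two theorems use different rules, and neither rule is claimed to match plurality at an equal budget. The sharpness example in Theorem 1 uses many answers and scores near one, so restricted families may allow a larger fraction. We do not know whether the factor $\log^2M$ in (2) is necessary.

## A Proofs for Large Budgets

We use Gibbs' inequality: $\sum_it_i\log(t_i/w_i)\ge-\log\sum_iw_i$ for a probability vector $t$ and a nonnegative vector $w$. The *affinity* of two densities $f,f'$ is $\int\sqrt{ff'}$.

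### A.1 The oracle exponent

*Proof of Proposition 1.* For a permutation $\sigma$ of $\mathcal A$, let $P_\sigma$ be the law of $(\sigma(A),V)$. Relative to counting measure times the score law, it has density $f_\sigma(a,v)=p_{\sigma^{-1}(a)}(v)$. Let $f$ be the density of $P$. Their affinity is
$$\rho_\sigma=1-\tfrac12\sum_a\mathbb E\Bigl(\sqrt{p_a(V)}-\sqrt{p_{\sigma^{-1}(a)}(V)}\Bigr)^2 .$$
If $\sigma$ moves $a^\star$, the terms $a=a^\star$ and $a=\sigma(a^\star)$ are each at least $H^2$. Hence $\rho_\sigma\le1-H^2$.

Choose $\sigma$ uniformly among the permutations of greatest likelihood and return $\sigma(a^\star)$. This rule is neutral. By Markov's inequality for the square root of the likelihood ratio, a given $\sigma$ is at least as likely as the identity with probability at most $\rho_\sigma^N$. A union bound proves the stated error bound.

Conversely, let $\sigma$ exchange $a^\star$ with a minimizing $b$, so that $\rho=\rho_\sigma=1-H^2$. We may assume $\rho>0$. A neutral rule has the same error $e$ under $P$ as under $P_\sigma$, where $b$ is correct. Therefore
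$$2e\ \ge\int\min(f^{\otimes N},f_\sigma^{\otimes N})=\rho^N\,\mathbb E\exp\Bigl(-\tfrac12\Bigl|\sum_{i\le N}\ell_i\Bigr|\Bigr).$$
Here the $\ell_i$ are independent copies of $\ell=\log(f/f_\sigma)$ under the density $\sqrt{ff_\sigma}/\rho$. This variable is symmetric, and $\mathbb Ee^{|\ell|/2}\le2/\rho$, so it has mean zero. By the law of large numbers the last expectation is $e^{-o(N)}$. ∎

### A.2 Inequalities at one score

Fix a score $v$ and two probability vectors $u=(v,y,z)$ and $u'=(x,v,z')$. Define
$$m=z+2\sqrt{vy}=1-(\sqrt v-\sqrt y)^2,\qquad m'=z'+2\sqrt{vx}=1-(\sqrt v-\sqrt x)^2,$$
$$B=\bigl(\sqrt{vx}+\sqrt{vy}+\sqrt{zz'}\bigr)^2,\qquad R=v^{1/3}x^{2/3}+y^{1/3}v^{2/3}+z^{1/3}(z')^{2/3}.$$

**Lemma 2.** *(a) $\sqrt B\le(m+m')/2$. (b) $B\le\min(m,m')$. (c) If $y\ge v$, then $B\le mm'$. (d) If $y\le v$, then $R^3\le2m^2$.*

*Proof.* Part (a) is the inequality $\sqrt{zz'}\le(z+z')/2$.

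For (b), Cauchy–Schwarz on the first and third terms gives $\sqrt B\le\beta$, where $\beta=\sqrt{vy}+\sqrt{(1-y)(1-v)}\le1$. Expanding, $\beta^2=z+2\beta\sqrt{vy}\le m$. The bound by $m'$ is symmetric.

For (c), expanding and using $y-x=z'-z$ gives
$$\begin{aligned}B-mm'&=v(\sqrt y-\sqrt x)^2-2\sqrt v\,(\sqrt{z'}-\sqrt z)(\sqrt{yz'}-\sqrt{xz})\\&=\sqrt v\Bigl[(\sqrt y-\sqrt x)^2(\sqrt v-\sqrt x-\sqrt y)-(\sqrt x+\sqrt y)(\sqrt{z'}-\sqrt z)^2\Bigr].\end{aligned}$$
This is nonpositive when $y\ge v$.

For (d), write the middle term of $R$ as $v^{1/3}(\sqrt{vy})^{2/3}$. Hölder's inequality gives
$$R^3\le(2v+z)(x+\sqrt{vy}+z')^2\le2(1-v+\sqrt{vy})^2 .$$
When $y\le v$, we have $1-v+\sqrt{vy}\le1-v-y+2\sqrt{vy}=m$. ∎

For $0\le\theta\le1$, let $d(\theta)=\theta\log(4\theta/3)+(1-\theta)\log(4(1-\theta))$. This function is convex and vanishes at $3/4$.

**Lemma 3.** *Let $0<\omega\le1$ and $\lambda=\max\{5/6,(2+\omega)/3\}$. Let $t$ be a probability vector for which $K=\mathrm{KL}(t\|u)$ and $K'=\mathrm{KL}(t\|u')$ are finite. Then $m,m'>0$, and there are $\theta,\theta'\in[0,1]$ such that*
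$$\lambda\theta+\omega\theta'\ge\tfrac34(\lambda+\omega), \tag{4}$$
$$\lambda K+K'\ge\lambda\bigl[d(\theta)-\theta\log m\bigr]+d(\theta')-\theta'\log m'. \tag{5}$$

*Proof.* Gibbs' inequality gives
$$K+K'\ge-\log B,\qquad K+2K'\ge-3\log R. \tag{6}$$
Thus $B>0$, and $m,m'>0$ by Lemma 2(b). Since $\lambda\le1$, also $\lambda K+K'\ge-\lambda\log B$.

Note that $\omega\le3\lambda-2$. Consider three choices of $(\theta,\theta')$:
$$\Theta_0=\Bigl(\frac34,\frac34\Bigr),\qquad\Theta_1=\Bigl(\frac{21\lambda-6}{16\lambda},\frac9{16}\Bigr),\qquad\Theta_2=\Bigl(1,\frac\lambda2\Bigr).$$
Each satisfies (4). The respective surpluses are $0$, $\frac3{16}(3\lambda-2-\omega)$, and $\frac14[\lambda-\omega(3-2\lambda)]\ge\frac32(1-\lambda)^2$. Put $r=m'/m$.

*Case 1: $r\le4$.* For each choice, $n=\lambda\theta+\theta'$ lies in $[\lambda,2\lambda]$. Lemma 2(a,b) gives
$$B^\lambda\le\min(m,m')^{2\lambda-n}\Bigl(\frac{m+m'}2\Bigr)^{2(n-\lambda)} .$$
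After substituting $m'=rm$, the powers of $m$ cancel in (5). It therefore suffices that $F\le0$, where
$$F=(2\lambda-n)\log\min(1,r)+2(n-\lambda)\log\frac{1+r}2-\theta'\log r+\lambda d(\theta)+d(\theta').$$
For each choice, $\lambda\theta$ and $\theta'$ are affine in $\lambda$. The perspective $(\lambda,s)\mapsto\lambda d(s/\lambda)$ is convex, so $F$ is convex in $\lambda$. It is also convex in $\log r$ on either side of $r=1$. For $\Theta_2$ and $r\le1$ it increases with $r$. Hence we need only the following endpoint values. They are rounded to three decimals, and the zeros are exact.

| Range of $r$ | Choice | Endpoints checked | $F$ at $\lambda=5/6$ | $F$ at $\lambda=1$ |
|---|---|---|---|---|
| $(0,1/10]$ | $\Theta_2$ | $1/10$ | $-0.009$ | $-0.166$ |
| $[1/10,5/9]$ | $\Theta_1$ | $1/10,\ 5/9$ | $-0.013,\ -0.006$ | $-0.248,\ -0.009$ |
| $[5/9,1]$ | $\Theta_0$ | $5/9,\ 1$ | $-0.003,\ 0$ | $-0.104,\ 0$ |
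| $[1,4]$ | $\Theta_0$ | $1,\ 4$ | $0,\ -0.047$ | $0,\ -0.123$ |

*Case 2: $r>4$ and $y\ge v$.* Lemma 2(c) gives $\lambda K+K'\ge-\lambda\log(mm')$. Since $m,m'\le1$ and $\lambda\ge3/4$, this implies (5) for $\Theta_0$.

*Case 3: $r>4$ and $y<v$.* Write $\lambda K+K'=(2\lambda-1)(K+K')+(1-\lambda)(K+2K')$. We have $\sqrt B\le5m'/8$ and $B\le m$. For $\theta'\in\{3/4,1\}$, (6) and Lemma 2(d) give
$$e^{-(\lambda K+K')}\le B^{2\lambda-1}(2m^2)^{1-\lambda}\le2^{1-\lambda}(5/8)^{\theta'}\,m^{1-\theta'/2}(m')^{\theta'}.$$
If $\omega\le1/2$, then $\lambda=5/6$ and we take $\Theta_0$. Here $1-\theta'/2=\lambda\theta$ and $2^{1/6}(5/8)^{3/4}<1$, which proves (5).

Otherwise $\omega=3\lambda-2$, and we take $(\theta,\theta')=(1/(2\lambda),1)$. Then (4) holds with equality, and (5) follows from
$$(1-\lambda)\log2+\log(5/6)+\lambda\,d\bigl(1/(2\lambda)\bigr)\le0 .$$
The left side is convex in $\lambda$. Its rounded values are $-0.022$ at $5/6$ and $-0.038$ at $1$. ∎

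### A.3 Separation

*Proof of Lemma 1.* Suppose such a $T$ exists, and write $D=\mathrm{KL}(T\|Q)$ and $D'=\mathrm{KL}(T\|Q')$. Choose finite $L\le I(Q)$ and $L'\le I(Q')$ with $D<\frac34L$ and $D'<\frac34L'$. Both are positive, and by symmetry we may assume $L\ge L'$. Put $\omega=L'/L$ and take $\lambda$ from Lemma 3.

Let $\mu,\mu',\nu$ be the score marginals of $Q,Q',T$. At each score, the conditional cell probabilities define $m,m',K,K'$ as in Section A.2. We have $\mathbb E_\mu m=e^{-I(Q)}\le e^{-L}$. Hence $G=(1+3e^Lm)/4$ has $\mu$-mean at most one, and Gibbs' inequality gives $\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu\log G$. By the chain rule,
$$D\ge\mathbb E_\nu[K+\log G].$$
The weighted arithmetic–geometric mean inequality gives
$$\log G\ge\theta(L+\log m)-d(\theta)\qquad\text{for every }\theta\in[0,1].$$
The same statements hold with primes.

At each score charged by $\nu$, choose $\theta,\theta'$ by Lemma 3. They may vary with the score, but $\lambda$ does not. Using (5) and then (4),
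$$\lambda D+D'\ \ge\ \mathbb E_\nu[\lambda\theta L+\theta'L']\ \ge\ \tfrac34(\lambda L+L').$$
This contradicts the choice of $L$ and $L'$. ∎

### A.4 The guarantee and its sharpness

*Proof of Theorem 1, guarantee.* For $b\ne a^\star$, let $Q_b$ be the true pair law for $(a^\star,b)$ after rounding and blanking. Given $V$, a candidate lands in cell 1 with probability $V\cdot\widetilde V/V=\widetilde V$. So $Q_b$ is calibrated for cell 1.

Suppose $\mathrm{KL}(T^{a^\star b}\|Q_b)<\frac34I(Q_b)$ for every $b$. Then $a^\star$ beats every other answer. By Lemma 1 none beats $a^\star$, so the rule is correct.

The method of types states that the empirical law $T$ of $N$ draws from a law $Q$ on $s$ points satisfies $\Pr(\mathrm{KL}(T\|Q)\ge x)\le(N+1)^se^{-Nx}$ (Cover & Thomas, 2006, Chapter 11). The error is therefore at most
$$(N+1)^{3(g+1)}\sum_{b\ne a^\star}e^{-\frac34NI(Q_b)}.$$
The prefactor is $e^{o(N)}$ because $g\le\sqrt N$.

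The conditional probability of cell 2 is $\mathbb E[p_b(V)\widetilde V/V\mid\widetilde V]$. As $N\to\infty$, the ratio $\widetilde V/V$ tends to one boundedly. By martingale convergence along the dyadic grids, this conditional probability tends to $p_b(V)$ in $L^1$. Thus
$$I(Q_b)\to-\log\Bigl(1-\mathbb E\bigl(\sqrt V-\sqrt{p_b(V)}\bigr)^2\Bigr)\ge I^\star(P).\qquad∎$$

*Proof of Theorem 1, sharpness.* Fix $0<t\le1/4$. Take two answers $a,b$, a further $\lceil t^{-2}\rceil$ spare answers, and scores $v_1=1-t^2$ and $v_2=1-2t^2$. Define two calibrated laws.

- Under $P$, answer $a$ is correct. With probability $t$ the score is $v_2$, and all wrong mass there goes to $b$. Otherwise the score is $v_1$, and the spare answers share the wrong mass equally.
- Under $P'$, answer $b$ is correct. With probability $t$ the score is $v_1$, and all wrong mass there goes to $a$. Otherwise the score is $v_2$, and the spare answers share the wrong mass equally.

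Under either law, every wrong answer $w$ has $\mathbb E\sqrt{p_w(V)}\le\sqrt2\,t^2$. Hence
$$1-H^2\le\mathbb E(1-V)+2\max_w\mathbb E\sqrt{p_w(V)}\le5t^2,$$
and both oracle exponents are at least $\log(1/(5t^2))$.

The two-candidate sequence $(a,v_1),(b,v_2)$ has probability at least $t^3/2$ under both laws. On the pool that repeats it $n$ times, any rule is wrong with probability at least $1/2$ under one of the laws. For one fixed law this happens for infinitely many $n$, and there $I_\psi\le\frac12\log(2/t^3)$. The ratio of these two bounds tends to $3/4$ as $t\to0$. ∎

## B Proofs for Finite Budgets

For count vectors $u,u'$, write $\Delta(u,u')=\sum_i(\sqrt{u_i}-\sqrt{u_i'})^2$. By Cauchy–Schwarz, merging coordinates cannot increase $\Delta$. All implied constants below are absolute.

### B.1 Sampling from two similar urns

**Lemma 4.** *Two urns each contain $M$ balls, with type counts $u$ and $u'$. Draw $N\le M/8$ balls in order, without replacement. The two laws of the resulting type sequence are within total variation distance $15\sqrt{N\Delta(u,u')/M}$.*

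*Proof.* Put $f=N/M$, $\Delta_i=(\sqrt{u_i}-\sqrt{u_i'})^2$, $\Delta=\sum_i\Delta_i$, $\gamma=f\Delta$ and $w_i=\min(u_i,u_i')$. We may assume $\sqrt\gamma\le1/15$. Call a history *good* if each type with $u_i\ne u_i'$ has been drawn at most $w_i/2$ times.

For such a type, let $X_i$ count its draws from the first urn. The mean and variance of $X_i$ are at most $fu_i$. If $u_i\ge2w_i$, then $u_i\le12\Delta_i$, so $\Pr(X_i\ge1)\le12f\Delta_i$. Otherwise $w_i\ge1$, the mean is at most $w_i/4$, and $\Delta_i\ge(\sqrt{w_i+1}-\sqrt{w_i})^2\ge1/(6w_i)$. Chebyshev's inequality then gives
$$\Pr(X_i>w_i/2)\le32f/w_i\le192f\Delta_i.$$
So the first urn's full history fails to be good with probability at most $192\gamma$.

Define an auxiliary process that follows the second urn while the history is good and the first urn afterwards. Define it arbitrarily after histories impossible for the first urn. At a good history with draw counts $x_i$,
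$$\bigl(\sqrt{u_i-x_i}-\sqrt{u_i'-x_i}\bigr)^2\le2\Delta_i,$$
because unequal counts keep their difference and at least half their size. At least $M/2$ balls remain. Hence the next-draw laws of the first urn and the auxiliary process have affinity at least $1-2\Delta/M$ at every history possible for both.

By induction, their $N$-draw affinity is at least $(1-2\Delta/M)^N\ge1-2\gamma$. Laws with affinity $\rho$ are within total variation $\sqrt{1-\rho^2}$, which here is at most $2\sqrt\gamma$. The auxiliary process agrees with the second urn on good sequences. The distance between the two urn laws is thus at most $2\sqrt\gamma+192\gamma\le15\sqrt\gamma$. ∎

### B.2 Aligning two passing answers

**Lemma 5.** *Suppose $a$ and $b$ both pass (1). One can raise scores of candidates giving $a$ and lower scores of candidates giving $b$ so that the two answers' count vectors, indexed by score value, have $\Delta=O(\tau\log M)$.*

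*Proof.* Put $w=2\sqrt\tau$, so that $|\sqrt{C_a(J)}-\sqrt{C_b(J)}|\le w$ for every interval $J$. Let $n,n'$ be the total counts of $a,b$. If $n<36w^2$, then $\Delta\le n+n'=O(w^2)$ without any change.

Otherwise put
$$L=\lfloor\sqrt n/(2w)\rfloor\ge3,\qquad h=\frac\pi{2L},\qquad q_j=\sin^2(jh).$$
Then $\pi w/\sqrt n\le h\le2\pi w/\sqrt n$ and $|n-n'|\le3w\sqrt n$. Rank each answer's candidates from the highest score down. For $1\le j\le L$, *block $j$* of $a$ consists of the ranks $r$ with $q_{j-1}<r/n\le q_j$. Define the blocks of $b$ in the same way using $n'$.

*Step 1: block $j$ of $b$ lies weakly above block $j+2$ of $a$.* Let $t$ be a score in block $j+2$ of $a$. For each of the two answers, form the plane vector $\bigl(\sqrt{C([0,t))},\sqrt{C([t,1])}\bigr)$. These vectors lie in the first quadrant, at distance at most $\sqrt2\,w$, and the vector of $a$ has length $\sqrt n$. The angle between them has sine at most $\sqrt2\,w/\sqrt n$, so it is smaller than $h$.

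Since $C_a([t,1])>nq_{j+1}$, the polar angle for $a$ exceeds $(j+1)h$. The polar angle for $b$ therefore exceeds $jh$. This says $C_b([t,1])>n'q_j$, as required.

*Step 2: align the blocks.* For $1\le j\le L-2$, move these two blocks to a common score between them. This only raises scores of $a$ and lowers scores of $b$.

Block $j$ of $a$ has size within one of $n\sin h\,\sin((2j-1)h)$, and likewise for $b$ with $n'$. Paired blocks therefore differ in size by at most
$$4nh^2+|n-n'|h+2=O(w^2).$$
We have $n/L^2\ge4w^2$, and $\sin x\ge\frac2\pi\min(x,\pi-x)$ on $[0,\pi]$. So block $j+2$ of $a$ has size at least $3w^2\min(j,L-1-j)$.

Because $(\sqrt s-\sqrt{s'})^2\le(s-s')^2/s$, the paired blocks contribute at most
$$\sum_{j=1}^{L-2}\frac{O(w^2)}{\min(j,L-1-j)}=O(w^2\log M)$$
to $\Delta$. The unpaired blocks are the first two of $a$ and the last two of $b$. They contain $O(w^2)$ candidates and contribute at most that number. Coinciding score values only merge coordinates. ∎

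### B.3 The oracle inequalities

*Proof of Theorem 2, inequalities (2) and (3).* For large enough $\kappa$ both are trivial when $N>M/8$, so assume $N\le M/8$.

*Step 1: the correct answer passes.* Given the scores, $C_{a^\star}(J)$ is a sum of independent Bernoulli variables with mean $S=S(J)$. The Chernoff bound for its tail beyond $x$, on either side of $S$, is $\exp\{-(x\log(x/S)-x+S)\}$. This is at most $\exp\{-(\sqrt x-\sqrt S)^2\}$. Each interval therefore violates (1) with probability at most $2e^{-\tau}$. Intervals select at most $M^2$ distinct nonempty sets of candidates, so $a^\star$ passes with probability at least $1-1/M$.

*Step 2: the oracle cannot favor it over another passing answer.* Draw $N$ candidates from the pool in random order without replacement, and apply $\psi$. Let $\phi_a$ be the probability, given the pool, that the output is $a$. Unconditionally the $N$ candidates are independent with law $P$, so
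$$\mathbb E\phi_{a^\star}=\mathrm{acc}_\psi(N).$$

For any fixed pool, let $\Delta_{ab}$ be the value of $\Delta$ for the count vectors of $a$ and $b$, indexed by the scores or bins that $\psi$ sees. Exchanging the names $a$ and $b$ produces a second urn, at discrepancy $2\Delta_{ab}$ from the first. By neutrality, $\phi_b$ is the probability of returning $a$ from this second urn. Lemma 4 gives
$$\phi_b\ge\phi_a-15\sqrt{2N\Delta_{ab}/M}. \tag{7}$$

Suppose $a^\star$ and $b$ both pass. For a $k$-bin rule, (1) gives $\Delta_{a^\star b}\le4k\tau$. Hence $\phi_b\ge\phi_{a^\star}-\varepsilon$ with $\varepsilon=O(\sqrt{kN\tau/M})$.

For a score-monotone rule, modify the pool by Lemma 5 with $a=a^\star$. The modification cannot decrease $\phi_{a^\star}$ or increase $\phi_b$. Applying (7) to the modified pool therefore shows that, in the original pool, $\phi_b\ge\phi_{a^\star}-\varepsilon$ with $\varepsilon=O(\sqrt{N\tau\log M/M})$. The modification may depend on $b$, but the conclusion concerns the same original pool for every $b$.

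*Step 3: sum over passing answers.* If $s$ answers pass, including $a^\star$, then
$$1\ge\sum_{b\text{ passes}}\phi_b\ge s(\phi_{a^\star}-\varepsilon).$$
The screening rule's conditional accuracy is $1/s\ge\phi_{a^\star}-\varepsilon$. Taking expectations gives
$$\mathrm{acc}_{\mathrm{screen}}(M)\ge\mathrm{acc}_\psi(N)-\varepsilon-1/M.$$
Since $\tau\le4\log M$, both inequalities follow. ∎

### B.4 The factor $k\log N$ is necessary

*Proof of Theorem 2, necessity.* Put $s=\lfloor(k-1)/2\rfloor$, $G=\lfloor N/15\rfloor$ and $W=sG$. Take $W$ distinct, equally likely scores in $[3/8,2/5]$, divided into $s$ groups of size $G$. Under a reference law $P_0$, the answers $a,b,o$ have conditional probabilities $(v,v,1-2v)$.

Let $E$ contain one score from each group. Define $P_{a,E}$ by moving all of $b$'s mass at scores in $E$ to $o$, and declare $a$ correct. Define $P_{b,E}$ symmetrically. These laws are calibrated. For large $N$, answer $o$ has total probability below $0.3$, so the correct answer is the unique mode.

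*A binned oracle succeeds.* Give each score in $E$ its own bin and use the gaps as the remaining bins. This takes at most $2s+1\le k$ intervals. In the binned law, the squared distance of Proposition 1 between $a$ and $b$ is $\sum_{v\in E}v/W\ge3/(8G)$. Between the correct answer and $o$ it is at least $(\sqrt{3/8}-\sqrt{0.3})^2$, which exceeds $3/(8G)$ for large $N$. Proposition 1 supplies a neutral $k$-bin rule with error at most $6e^{-3N/(8G)}<0.1$.

*No single rule succeeds on all these laws.* Let $\Lambda_E=dP_{a,E}/dP_0$. Direct calculation gives
$$\mathbb E_{P_0}[\Lambda_E\Lambda_{E'}]=1+\frac1W\sum_{v\in E\cap E'}\Bigl(v+\frac{v^2}{1-2v}\Bigr)\le1+\frac{2|E\cap E'|}W .$$
For independent uniform $E,E'$, the overlap $|E\cap E'|$ is binomial with parameters $s$ and $1/G$. Let $\overline P_a$ be the average over $E$ of the $M$-candidate laws $P_{a,E}^M$. Then
$$1+\chi^2(\overline P_a\|P_0^M)\le\mathbb E\,e^{2M|E\cap E'|/W}\le\exp\bigl(se^{2M/W}/G\bigr).$$

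If $M\le\frac18W\log G$, the right side is at most $\exp(sG^{-3/4})$. This tends to one as $N\to\infty$, uniformly over $s\le\sqrt N$. The same holds for $\overline P_b$. The two mixtures are therefore within total variation $o(1)$ of each other, although their correct answers differ.

Every rule consequently has average accuracy at most $1/2+o(1)$ over these laws. Once $N\ge N_0$, its accuracy is at most $0.6$ on one of them. Finally, $s\ge k/4$ gives $\frac18W\log G\ge c\,kN\log N$ for an absolute $c>0$. ∎
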